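# Augmented bases and optimal measurable flows *via* elementary measure theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning adapts an orthonormal basis of $L^2$ to a problem by composing it with a bijection. Saleh's dissertation designates two main results of its theory. The first states that, for a Borel bijection preserving Lebesgue null sets in both directions, composition followed by multiplication with the square root of the Jacobian yields an orthonormal basis. The second states that the Jacobian-weighted total variation of a compactly supported smooth function attains its minimum over those bijections whose Jacobian obeys prescribed positive bounds, provided this class is nonempty.

I give short, self-contained proofs of both. Completeness of the basis follows by testing against the indicator of one compact set, and needs no bounds on the Jacobian. A minimizer is constructed directly from translations and at most two dilation factors. Weak-$*$ compactness, the isomorphism theorem for measures, and the Lusin–Souslin theorem are not used. As in the dissertation, the Jacobian is measure-theoretic and the minimizer need not be differentiable.

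## 1 Introduction

Vibrational spectra of molecules are commonly computed by expanding wavefunctions in a fixed orthonormal basis $(\gamma_n)_n$. The required number of terms can depend strongly on the coordinates. Cranmer, Golkar and Pappadopulo [1] proposed to learn a change of coordinates $h$, which amounts to working with the functions

$$
(\gamma_n\circ h)\,|\det Dh|^{1/2}. \tag{1.1}
$$

Saleh [2, Chapter 4] developed this idea for measurable bijections under the name *spectral learning*. The two theorems presented there as main results answer the following questions.

First, *is the augmented sequence an orthonormal basis?* This is [2, Theorem 4.1]. Its proof changes variables through $h^{-1}$, whose measurability comes from the Lusin–Souslin theorem [3, Theorem 15.1]. The smooth case appears in [4] and, in one dimension, in [5, Lemma 4.1]. Saleh and Iske [6, Theorem 3.5] treat measurable mappings with bounded densities by computing the inverse and the adjoint of a weighted composition operator. They include measurability of the inverse in the definition of bijectivity. Unitary operators of this kind are classical, see, e.g., [7].

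Second, *is there a best bijection for a given target function?* This is [2, Theorem 4.5], where the loss is a weighted total variation. The only proof known to me is the original one. It extracts a weak-$*$ limit of measures along a minimizing sequence, shows that the limit has an admissible density, and realizes that density by the isomorphism theorem for measures [3, Theorem 17.41].

### This work

Section 3 proves the first theorem without forming $h^{-1}$. For diffeomorphisms the known argument is already very short. The simplification concerns the measurable generality in which the theorem is stated.

Section 4 contains the larger simplification. The loss is linear in the Jacobian, so an optimal Jacobian can be written down, and it takes at most two values. A greedy matching then produces a bijection with this Jacobian.

The individual devices are not new. The optimal density is given by the bathtub principle [8, Theorem 1.14]. The matching is a rescaled form of the countable equidecomposability, up to null sets, of sets of equal measure, which goes back to Banach and Tarski [9]. Its proof combines the exhaustion and invariant null set arguments of ergodic theory with the usual convolution proof of Steinhaus' theorem [10]. Obtaining compact images from Lusin's continuity theorem is also standard. My contribution is to show that these devices suffice for both theorems. Each of these arguments is given in full.

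## 2 Formal setting and notation

Let $\mu$ be the Lebesgue measure and $X\subseteq\mathbb R^d$ a Borel set with $\mu(X)>0$. Functions are real-valued, and $\chi_E$ is the indicator of $E$. As in [2, Section 4.1.2], consider the class

$$
\mathfrak H(X)=\{h:X\to X \mid h \text{ is a Borel bijection, and } h_\#\mu \text{ and } \mu \text{ have the same null sets}\}.
$$

For $h\in\mathfrak H(X)$ take a version of $g_h=dh_\#\mu/d\mu$ with values in $(0,\infty)$. Finiteness is implicit in [2] and is checked in the supplementary material. Define the *Jacobian* of $h$ and its measure by

$$
J_h:=\frac1{g_h\circ h},\qquad d\nu_h:=J_h\,d\mu .
$$

Every Borel function $u\ge0$ satisfies

$$
\int_X u\circ h\,d\nu_h=\int_X \frac{u}{g_h}\circ h\,d\mu=\int_X\frac u{g_h}\,g_h\,d\mu=\int_Xu\,d\mu . \tag{2.1}
$$

Taking $u=\chi_{h(E)}$ gives $\nu_h(E)=\mu(h(E))$ whenever $h(E)$ is Borel. Thus $\nu_h$ is the measure denoted by $h^{-1}_\#\mu$ in [2]. For a $C^1$ diffeomorphism, $J_h=|\det Dh|$ almost everywhere.

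Besides basic integration and Hilbert space theory, I use two textbook facts [11].

- **Lusin's continuity theorem.** If $E\subseteq\mathbb R^d$ is a Borel set of positive measure and $h:E\to\mathbb R^d$ is Borel, then $E$ contains a compact set $K$ of positive measure such that $h|_K$ is continuous.
- **Continuity of translations.** If $u\in L^1(\mathbb R^d)$, then $q\mapsto u(\cdot-q)$ is continuous from $\mathbb R^d$ to $L^1(\mathbb R^d)$.

## 3 Augmenting bases *via* one compact set

**Theorem 3.1 (Augmented basis).** *Let $(\gamma_n)_n$ be an orthonormal basis of $L^2(X,\mu)$ and let $h\in\mathfrak H(X)$. Then*

(i) *$(\gamma_n\circ h)_n$ is an orthonormal basis of $L^2(X,\nu_h)$;*

(ii) *$\big((\gamma_n\circ h)J_h^{1/2}\big)_n$ is an orthonormal basis of $L^2(X,\mu)$.*

*Proof.* By (2.1), $u\mapsto u\circ h$ is a linear isometry from $L^2(\mu)$ into $L^2(\nu_h)$, so its range is closed. Suppose that $\varphi\ne0$ is orthogonal to the range. After a change of sign, $\{\varphi>0\}$ has positive measure. It contains a compact set $K$ of positive measure such that $h|_K$ is continuous. Then $h(K)$ is compact, so $\chi_{h(K)}\in L^2(\mu)$. Injectivity gives $\chi_{h(K)}\circ h=\chi_K$, and hence

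$$
0=\int_K\varphi\,d\nu_h>0,
$$

a contradiction. The isometry is therefore onto, which proves (i). Multiplication by $J_h^{1/2}$ maps $L^2(\nu_h)$ isometrically onto $L^2(\mu)$, which proves (ii). $\square$

> **Remark 3.1.** [On the original statement] Part (ii) of [2, Theorem 4.1] also assumes that $g_h$ is essentially bounded above and away from zero. Neither bound is needed. The weight $J_h^{1/2}$ is the one in (1.1) and in the proof given in [2]. Formula (4.6) of [2] prints it as $g_h^{-1/2}$, where the density has to be evaluated at $h(x)$. The supplementary material shows that orthonormality fails otherwise.

## 4 Optimal flows *via* greedy matching

Fix $0<r\le R<\infty$ and a bounded, integrable Borel function $w:X\to[0,\infty)$. Set

$$
\mathfrak H_{r,R}(X)=\{h\in\mathfrak H(X)\mid r^d\le J_h\le R^d \text{ almost everywhere}\},
$$

and consider

$$
l(h):=\int_X wJ_h\,d\mu\ \longrightarrow\ \min_{h\in\mathfrak H_{r,R}(X)}. \tag{4.1}
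$$

Problem (4.15) of [2] is the case $w=|Df|$ with $f\in C_c^\infty$. A good mapping should expand where $w$ is small and contract where $w$ is large. The following lemma constructs such mappings.

**Lemma 4.1 (Piecewise constant Jacobians).** *Let $(A_k)_k$ and $(B_k)_k$ be finite or countable Borel partitions of $X$, with empty cells allowed. Suppose that $\lambda_k>0$ and*

$$
\mu(B_k)=\lambda_k^d\,\mu(A_k)<\infty\quad\text{for all }k.
$$

*Then there exists $h\in\mathfrak H(X)$ with $J_h=\lambda_k^d$ almost everywhere on $A_k$, for all $k$.*

*Proof.* Fix $k$ and drop it from the notation. Enumerate the mappings $x\mapsto\lambda x+q$, $q\in\mathbb Q^d$, as $T_1,T_2,\dots$. At step $n$, match every unused point of $A$ whose image under $T_n$ is an unused point of $B$:

$$
P_n:=\Big(A\setminus\bigcup_{j<n}P_j\Big)\cap T_n^{-1}\Big(B\setminus\bigcup_{j<n}T_jP_j\Big).
$$

The sets $P_n$ are disjoint, and so are the sets $T_nP_n$. Hence the remainders $A'=A\setminus\bigcup_nP_n$ and $B'=B\setminus\bigcup_nT_nP_n$ satisfy $\mu(B')=\lambda^d\mu(A')$.

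A point $x\in A'$ with $T_nx\in B'$ would have been matched at step $n$. Thus

$$
F(q):=\mu\big((\lambda A'+q)\cap B'\big)
$$

vanishes on $\mathbb Q^d$. By continuity of translations it vanishes everywhere, and Tonelli's theorem gives

$$
0=\int_{\mathbb R^d}F\,d\mu=\mu(\lambda A')\,\mu(B')=\mu(B')^2 .
$$

Both remainders are therefore null.

Taken over all $k$, these matchings form a bijection $T:X\setminus N\to X\setminus N'$, where $N$ and $N'$ are Borel null sets. Since $T$ consists of countably many invertible affine pieces, its images and preimages preserve Borel sets and null sets. Put

$$
Z_0=N\cup N',\qquad Z_{j+1}=Z_j\cup T(Z_j\setminus N)\cup T^{-1}(Z_j),\qquad Z=\bigcup_jZ_j .
$$

Then $Z$ is a Borel null set, and $T$ maps $X\setminus Z$ bijectively onto itself. Define $h=T$ on $X\setminus Z$ and $h=\mathrm{id}$ on $Z$.

This is a Borel bijection of $X$, and $\mu(h^{-1}(E))=\lambda_k^{-d}\mu(E)$ for every Borel set $E\subseteq B_k$. Hence $h\in\mathfrak H(X)$, with $g_h=\lambda_k^{-d}$ on $B_k$. The claim follows from $h(A_k\setminus Z)\subseteq B_k$. $\square$

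For a Borel set $E$, the function $s\mapsto\mu(E\cap\{|x|<s\})$ is finite, continuous, and increases from $0$ towards $\mu(E)$. Consequently, $E$ has Borel subsets of every measure between $0$ and $\mu(E)$. If $\mu(E)=\infty$, concentric spheres cut $E$ into countably many pieces of any prescribed common measure in $(0,\infty)$.

**Theorem 4.1 (Existence of a minimizer).** *The class $\mathfrak H_{r,R}(X)$ is nonempty if and only if $\mu(X)=\infty$ or $r\le1\le R$. In that case, problem (4.1) has a minimizer $h^*$ whose Jacobian lies in $\{r^d,R^d\}$ almost everywhere.*

*Proof.* If $\mu(X)=\infty$, partition $X$ into sets $A_k$ of measure $1$, and again into sets $B_k$ of measure $r^d$. Lemma 4.1 gives $h^*$ with $J_{h^*}=r^d$ almost everywhere. It is optimal because $w\ge0$.

Now let $\mu(X)<\infty$. By (2.1), every $h\in\mathfrak H(X)$ satisfies

$$
\int_XJ_h\,d\mu=\mu(X). \tag{4.2}
$$

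So $r\le1\le R$ is necessary. Assuming it, choose $m\in[0,\mu(X)]$ with

$$
R^dm+r^d(\mu(X)-m)=\mu(X).
$$

Let $t=\inf\{s\ge0\mid\mu(\{w\le s\})\ge m\}$. Then $\mu(\{w<t\})\le m\le\mu(\{w\le t\})$. Adding a suitable part of $\{w=t\}$ to $\{w<t\}$ gives a Borel set $A$ with

$$
\mu(A)=m,\qquad w\le t\ \text{ on }A,\qquad w\ge t\ \text{ on }X\setminus A .
$$

Choose a Borel set $B\subseteq X$ of measure $R^dm$. Then $\mu(X\setminus B)=r^d\mu(X\setminus A)$. Lemma 4.1 gives $h^*\in\mathfrak H_{r,R}(X)$ with $J_{h^*}=R^d$ on $A$ and $J_{h^*}=r^d$ on $X\setminus A$, almost everywhere. For any $h\in\mathfrak H_{r,R}(X)$, (4.2) yields

$$
l(h)-l(h^*)=\int_X(w-t)(J_h-J_{h^*})\,d\mu\ \ge0, \tag{4.3}
$$

since, almost everywhere, both factors are nonpositive on $A$ and nonnegative on $X\setminus A$. $\square$

> **Remark 4.1.** [On the domain of the mappings] In [2], $f$ has support $U\subseteq\Omega$ with $\mu(U)=1$. The hypothesis class is introduced on the open set $\Omega$, whereas the proof of Theorem 4.5 uses $\nu_h(U)=1$ and produces a bijection of $U$. Theorem 4.1 covers both $X=U$ and $X=\Omega$. One may also minimize over bijections of $\Omega$ subject to $\nu_h(U)=1$. This constraint forces $r\le1\le R$. The minimizer for $X=U$, extended by the identity, is then optimal, because (4.3) uses only the bounds on $J_h$ and its integral over $U$.

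In [2] the identity is ruled out as a minimizer by taking $r>1$, which removes it from the class. Formula (4.3) gives a strict improvement while the identity remains admissible.

**Corollary 4.1 (Strict improvement).** *Let $0\ne f\in C_c^\infty(\mathbb R^d)$ have support in $X$, let $w=|Df|$, and let $0<r<1<R$. Then $l(h^*)<l(\mathrm{id})$.*

*Proof.* Consider the open set $V=\{f\ne0\}\subseteq X$. The continuous function $w$ vanishes at a maximum point of $|f|$, which lies in $V$. It does not vanish on all of $V$, since otherwise $D(f^2)\equiv0$ and $f\equiv0$. So $w$ is not almost everywhere constant on $X$.

If $\mu(X)=\infty$, then $l(h^*)=r^dl(\mathrm{id})<l(\mathrm{id})$. Otherwise, (4.3) gives

$$
l(\mathrm{id})-l(h^*)\ge\min\{1-r^d,\,R^d-1\}\int_X|w-t|\,d\mu>0.\qquad\square
$$

## 5 Summary and outlook

Theorems 4.1 and 4.5 of [2] follow from the material of a first course in measure theory. For the basis theorem, one compact set replaces the measurable inverse. For the existence theorem, the sign computation (4.3) replaces the duality between measures and continuous functions, the Banach–Alaoglu theorem, and the analysis of the limit measure. The matching in Lemma 4.1 replaces the isomorphism theorem.

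As noted in [2, Section 4.3], the minimization runs over mappings that need not be differentiable, and the minimizer constructed here may be discontinuous. Corollary 4.1 is therefore a statement about the loss $l$, and I draw no conclusion about convergence rates from it. Rates for one-dimensional diffeomorphisms are studied in [5]. A natural next question is how closely smooth normalizing flows can approach the minimum in (4.1).

## Supplementary material

*Finiteness of $g_h$.* Since $\mu$ is $\sigma$-finite, the Radon–Nikodym theorem provides a density $g_h$ with values in $[0,\infty]$. It is positive almost everywhere because $\mu\ll h_\#\mu$. Suppose that $E=\{g_h=\infty\}$ has positive measure. Then so does $h^{-1}(E)$. By Lusin's continuity theorem, $h^{-1}(E)$ contains a compact set $K$ with $0<\mu(K)<\infty$ and $h(K)$ compact. But

$$
\mu(K)=h_\#\mu(h(K))=\int_{h(K)}g_h\,d\mu\in\{0,\infty\},
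$$

a contradiction.

*The weight in Remark 3.1.* On $X=\mathbb R$, let $h(x)=-x$ for $x\ge0$ and $h(x)=-2x$ for $x<0$. Then $g_h=1$ on $(-\infty,0)$ and $g_h=1/2$ on $(0,\infty)$. For the unit vector $\gamma_1=\chi_{(-1,0)}$,

$$
(\gamma_1\circ h)\,g_h^{-1/2}=\sqrt2\,\chi_{(0,1)},
$$

which is not a unit vector. In general, if $g_h$ is essentially bounded above and away from zero, then so is $(g_hJ_h)^{-1/2}$. Multiplying the basis of Theorem 3.1 (ii) by this function shows that $\big((\gamma_n\circ h)g_h^{-1/2}\big)_n$ is still a Riesz basis.
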